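\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\NN{\mathbb{N}}\def\HS{\mathbb{HS}}
\def\XX{\mathbb{X}}\def\YY{\mathbb{Y}}\def\ZZ{\mathbb{Z}}
\def\UU{\mathbb{U}}\def\VV{\mathbb{V}}
\def\T{\mathcal{T}}\def\U{\mathcal{U}}\def\V{\mathcal{V}}\def\D{\mathcal{D}}
\def\M{\mathcal{M}}\def\E{\mathcal{E}}\def\W{\mathcal{W}}\def\B{\mathcal{B}}
\def\L{\mathcal{L}}\def\P{\mathcal{P}}\def\Q{\mathcal{Q}}
\def\R{\mathcal{R}}\def\S{\mathcal{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the rank bounds for inverse problems\\
with operator valued data}
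\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D\"olz, Egger, and Schlottbom studied forward operators $\T(c)=\V'\D(c)\,\U$
that map a Hilbert space into the Hilbert--Schmidt operators, with $\D$ linear
and bounded. They showed that rank $O(\delta^{-1/\beta})$ suffices for accuracy
$\delta$ if the singular values of $\U$ and $\V$ are $O(k^{-\beta})$ and
$O(k^{-\alpha})$, where $\beta>1/2$ and $\alpha>\beta+1/2$. We prove this by
estimating the trace of one spectral projection. The argument needs only
$\alpha>\beta>1/2$. Under the original condition, the same estimate applied to a
diagonal operator gives their hyperbolic cross approximation. Their
recompression to quasi-optimal rank follows from the minimality of the truncated
singular value decomposition. An example shows that the gap $1/2$, although
unnecessary for the rank bound, is in general necessary for the hyperbolic cross.
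\end{abstract}

\section{Introduction}\label{sec:1}

This note concerns linear inverse problems $\T(c)=\M^\delta$ in which the unknown
$c$ lies in a Hilbert space $\XX$ and the measurement, known up to an error
$\delta$, is a Hilbert--Schmidt operator. The forward map has the form
\begin{equation}\label{eq:T}
\T:\XX\to\HS(\YY,\ZZ'),\qquad \T(c)=\V'\,\D(c)\,\U .
\end{equation}
In optical tomography, for instance, $\U$ and $\V$ are solution operators
associated with the sources and the detectors, and $\D(c)$ is multiplication by
$c$. Since $\T$ is expensive to evaluate, one replaces it by $\Q\T$, where $\Q$
is an orthogonal projection in the data space and $\|\T-\Q\T\|\lesssim\delta$.
The question is how small the rank of $\Q$ can be.

\subsection{Low-rank approximations}

D\"olz, Egger, and Schlottbom \cite{DES} treated the case in which the singular
values of one of $\U,\V$ are $O(k^{-\beta})$ and those of the other are
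$O(k^{-\alpha})$, with
\begin{equation}\label{eq:gap}
\beta>1/2\qquad\text{and}\qquad\alpha>\beta+1/2 .
\end{equation}
Their main approximation result \cite[Lemma~2.5]{DES} states that
$\sigma_{n,\T}\lesssim n^{-\beta}$ and that rank $O(\delta^{-1/\beta})$ suffices.
Its proof shows in addition that $\Q$ can be chosen to select a hyperbolic cross
\cite{DTU} of matrix entries. A subsequent recompression \cite[Lemma~2.7]{DES}
keeps the error of order $\delta$ and brings the rank down to at most that of the
truncated singular value decomposition of $\T$ with accuracy $\delta$.

The analysis in \cite{DES} has three stages. Compactness of $\T$ is derived from
a full tensor product approximation. Then each row of the data is cut at a length
governed by a tuned exponent, and the lengths and the tails are summed. Finally,
a perturbation bound for singular values is proved and used for the
recompression. We are not aware of a later proof of the rank bound.

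Our tools are classical. The idea of bounding singular values through the norms
of the rows of an operator belongs to the Hilbert--Schmidt method of Birman and
Solomyak \cite{BS}; see \cite[Sections~3 and~4]{MSS} for an account, and compare
\cite[Lemma~5.10]{KLPS}. The trace inequality used below can also be read as a
case of Schur's majorization of the diagonal of a Hermitian matrix by its
eigenvalues. That truncation at an enlarged tolerance restores near-optimal
complexity is known from adaptive methods \cite{CDD,BD}, and a direct comparison
of ranks like the one we use appears for matrices in \cite[Lemma~2.5]{DSZ}.

\subsection{Contributions and outline}

Our starting point is that each matrix entry of $\T(c)$, taken in the singular
vectors of $\U$ and $\V$, is a functional on the \emph{Hilbert} space $\XX$ of
norm $O(k^{-\alpha}\ell^{-\beta})$. The hyperbolic cross estimate of \cite{DES}
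does not use the scalar product of $\XX$. Once it is used, these entrywise bounds
count the singular values of $\T$ in one chain of inequalities
(Lemma~\ref{lem:count}). No index set or auxiliary exponent has to be chosen, and
no truncation error has to be estimated. All results then come from truncating a
singular value decomposition:
\begin{itemize}
\item truncating $\T$ gives the statement of \cite[Lemma~2.5]{DES} under the
weaker condition $\alpha>\beta>1/2$ (Theorem~\ref{thm:main});
\item truncating a diagonal factor of $\T$ gives the hyperbolic cross under
\eqref{eq:gap} (Theorem~\ref{thm:cross});
\item truncating a compact approximation of $\T$ gives \cite[Lemma~2.7]{DES}
with the same constants (Lemma~\ref{lem:recompress}).
\end{itemize}
The second item retains one idea of the original proof, namely Bessel's
inequality along the rows.

Section~\ref{sec:2} contains the proofs, which assume only the singular value
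decomposition and elementary Hilbert space facts. Section~\ref{sec:3} is not
needed for them. It shows that both conditions on $\alpha$ are sharp and revisits
the model problem of \cite{DES}.

\section{Analysis of the low-rank approximations}\label{sec:2}

\subsection{Notation}

The spaces $\XX,\YY,\ZZ,\UU,\VV$ are separable Hilbert spaces. A prime denotes
the dual and a star the adjoint. The data space $\HS(\YY,\ZZ')$ carries the
Hilbert--Schmidt norm, and all other operators are measured in the operator norm.
We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $\delta$ and of the
running indices, and we set $\zeta(s)=\sum_{k\ge1}k^{-s}$ for $s>1$.

Let $\S=\sum_j\sigma_{j,\S}\,(\cdot,a_j)\,b_j$ be the singular value
decomposition of a compact operator, with
$\sigma_{1,\S}\ge\sigma_{2,\S}\ge\cdots$. For $\delta>0$, let $\P_{\S,\delta}$ be
the orthogonal projection onto the span of those $b_j$ with
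$\sigma_{j,\S}>\delta$, and let $N(\S,\delta)$ be its rank. Then
\begin{equation}\label{eq:svd}
\|\S-\P_{\S,\delta}\S\|\le\delta
\qquad\text{and}\qquad
N(\S,\delta)=\min\{\rank\R:\|\S-\R\|\le\delta\}.
\end{equation}
This is the Eckart--Young theorem. Indeed, $\R=\P_{\S,\delta}\S$ has rank
$N=N(\S,\delta)$, while an operator $\R$ of smaller rank annihilates a unit
vector $a\in\operatorname{span}\{a_1,\dots,a_N\}$, for which
$\|(\S-\R)a\|>\delta$.

\subsection{Basic assumptions and matrix entries}

\begin{assumption}\label{ass}
The operators $\U:\YY\to\UU$ and $\V:\ZZ\to\VV$ are linear and compact,
$\D:\XX\to\L(\UU,\VV')$ is linear and bounded, and
\[
\sigma_{\ell,\U}\lesssim\ell^{-\beta},\qquad
\sigma_{k,\V}\lesssim k^{-\alpha}
\qquad\text{for some }\alpha>\beta>1/2 .
\]
\end{assumption}

This also covers the case in which the two decay rates are exchanged, because
transposition is an isometry from $\HS(\YY,\ZZ')$ onto $\HS(\ZZ,\YY')$ and turns
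$\T(c)$ into $\U'\D(c)'\,\V$. Multiplying $\U,\V,\D$ by constants only rescales
$\T$. In the proofs we may therefore suppose that
$\sigma_{\ell,\U}\le\ell^{-\beta}$, $\sigma_{k,\V}\le k^{-\alpha}$, and
$\|\D\|\le1$.

Write $\U=\sum_\ell\sigma_{\ell,\U}(\cdot,y_\ell)u_\ell$ and
$\V=\sum_k\sigma_{k,\V}(\cdot,z_k)v_k$, where the indices run over the nonzero
singular values. The rank-one operators defined by
$\langle\E_{k\ell}\,y,z\rangle=(y,y_\ell)(z,z_k)$ are orthonormal in
$\HS(\YY,\ZZ')$. Inserting the two expansions into
$\langle\T(c)y,z\rangle=\langle\D(c)\,\U y,\V z\rangle$ gives
\begin{equation}\label{eq:entries}
\T(c)=\sum_{k,\ell}t_{k\ell}(c)\,\E_{k\ell},\qquad
t_{k\ell}(c)=\sigma_{k,\V}\,\sigma_{\ell,\U}\,\langle\D(c)u_\ell,v_k\rangle .
\end{equation}
The functional $t_{k\ell}$ has norm at most $k^{-\alpha}\ell^{-\beta}$. These
numbers are square summable, so the series converges in $\HS(\YY,\ZZ')$ and $\T$
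is bounded. Since $t_{k\ell}(c)=(c,\T^\star\E_{k\ell})$, we have
\begin{equation}\label{eq:bound}
\|\T^\star\E_{k\ell}\|\le k^{-\alpha}\ell^{-\beta}.
\end{equation}

\subsection{The rank bound}

We count singular values by writing the rank of a projection as its trace.

\begin{lemma}\label{lem:count}
Let $\S$ be a bounded linear operator between Hilbert spaces whose range lies in
the closed span of an orthonormal system $\{e_{k\ell}\}$, indexed by a subset of
$\NN^2$. If $\|\S^\star e_{k\ell}\|\le k^{-\alpha}\ell^{-\beta}$ with
$\alpha>\beta>1/2$, then $\S$ is compact and
\[
N(\S,\delta)\le\frac{2\beta}{2\beta-1}\,\zeta(\alpha/\beta)\,\delta^{-1/\beta}
\qquad\text{for all }\delta>0 .
\]
\end{lemma}

\begin{proof}
The adjoint $\S^\star$ vanishes on the orthogonal complement of the system, and
$\sum_{k,\ell}\|\S^\star e_{k\ell}\|^2<\infty$. Hence $\S$ is Hilbert--Schmidt
and thus compact. The projection $\P=\P_{\S,\delta}$ satisfies $\|\P e\|\le\|e\|$
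and
$\delta^2\|\P e\|^2\le\sum_j\sigma_{j,\S}^2|(e,b_j)|^2=\|\S^\star e\|^2$
for every $e$. Parseval's identity for the vectors $b_j$ with
$\sigma_{j,\S}>\delta$ now gives
\begin{align*}
N(\S,\delta)=\sum_{k,\ell}\|\P e_{k\ell}\|^2
&\le\sum_{k,\ell\ge1}\min\{1,(\delta k^\alpha\ell^\beta)^{-2}\}\\
&\le\sum_{k\ge1}\int_0^\infty\min\{1,(\delta k^\alpha t^\beta)^{-2}\}\,dt
=\frac{2\beta}{2\beta-1}\sum_{k\ge1}(\delta k^\alpha)^{-1/\beta},
\end{align*}
where the second inequality holds because the integrand is nonincreasing.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Then $\T$ is compact and
$\sigma_{n,\T}\lesssim n^{-\beta}$. For every $\delta>0$ there is an orthogonal
projection $\Q$ on $\HS(\YY,\ZZ')$ with
\[
\rank\Q=\rank\Q\T\lesssim\delta^{-1/\beta}
\qquad\text{and}\qquad\|\T-\Q\T\|\le\delta .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:entries} and \eqref{eq:bound}, Lemma~\ref{lem:count} applies to
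$\T$, and we take $\Q=\P_{\T,\delta}$. If $\sigma_{n,\T}>0$, then
$n\le N(\T,\sigma_{n,\T}/2)\lesssim\sigma_{n,\T}^{-1/\beta}$, which is the
asserted decay.
\end{proof}

\subsection{Hyperbolic cross approximation}

Theorem~\ref{thm:main} contains the statement of \cite[Lemma~2.5]{DES}. For
computations one also wants what the proof in \cite{DES} provides: a projection
that is known from $\U$ and $\V$ alone. For $\Lambda\subset\NN^2$, let
$\Q_\Lambda$ be the orthogonal projection onto the closed span of the
$\E_{k\ell}$ with $(k,\ell)\in\Lambda$.

\begin{theorem}\label{thm:cross}
Let Assumption~\ref{ass} hold with $\alpha>\beta+1/2$, and fix any
$\gamma\in(\beta,\alpha-1/2)$. For every $\delta>0$, the hyperbolic cross
$\Lambda=\{(k,\ell):k^\gamma\ell^\beta<1/\delta\}$ satisfies
\[
\rank\Q_\Lambda\lesssim\delta^{-1/\beta}
\qquad\text{and}\qquad\|\T-\Q_\Lambda\T\|\lesssim\delta .
\]
\end{theorem}

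\begin{proof}
We factor $\T=\W\B$, where
\[
\W=\sum_{k,\ell}k^{-\gamma}\ell^{-\beta}(\cdot,\E_{k\ell})\,\E_{k\ell}
\qquad\text{and}\qquad
\B c=\sum_{k,\ell}k^{\gamma}\ell^{\beta}\,t_{k\ell}(c)\,\E_{k\ell}.
\]
The operator $\B$ is bounded, since \eqref{eq:entries} and Bessel's inequality
yield
\[
\|\B c\|^2\le\sum_kk^{2\gamma-2\alpha}\sum_\ell|\langle\D(c)u_\ell,v_k\rangle|^2
\le\zeta(2\alpha-2\gamma)\,\|c\|^2 .
\]
As $\W$ is diagonal, we have $\Q_\Lambda=\P_{\W,\delta}$. Lemma~\ref{lem:count},
applied to $\W$ with $\gamma$ in place of $\alpha$, bounds its rank, and
\eqref{eq:svd} gives
$\|\T-\Q_\Lambda\T\|\le\|\W-\Q_\Lambda\W\|\,\|\B\|\le\delta\|\B\|$.
\end{proof}

\begin{remark}
Up to its boundary points, the cross used in \cite{DES} is the one for which
$\gamma$ is the midpoint of $(\beta,\alpha-1/2)$. Every $(k,\ell)\in\Lambda$
satisfies $k,\ell<\delta^{-1/\beta}$. By \eqref{eq:entries}, $\Q_\Lambda\T$ is
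therefore assembled from $\D$ and at most $\delta^{-1/\beta}$ singular triples of
each of $\U$ and $\V$.
\end{remark}

\subsection{Recompression to quasi-optimal rank}

The benchmark is the rank $N^{\rm svd}=N(\T,\delta)$ of the truncated singular
value decomposition of $\T$. By \eqref{eq:svd}, a comparison with it requires
only one competitor.

\begin{lemma}\label{lem:recompress}
Let $\T$ and $\T^\delta$ be compact linear operators with
$\|\T-\T^\delta\|\le C\delta$. Let $\P=\P_{\T^\delta,(C+1)\delta}$, so that
$\P\T^\delta$ is the shortest truncated singular value decomposition of
$\T^\delta$ with error at most $(C+1)\delta$. Then
\[
\rank\P\le N^{\rm svd}
\qquad\text{and}\qquad\|\T-\P\T^\delta\|\le(2C+1)\delta .
\]
\end{lemma}

\begin{proof}
The operator $\P_{\T,\delta}\T$ has rank $N^{\rm svd}$ and lies within
$(C+1)\delta$ of $\T^\delta$, so \eqref{eq:svd} gives the first claim. The second
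is the triangle inequality.
\end{proof}

In the setting of Theorem~\ref{thm:cross}, take $\T^\delta=\Q_\Lambda\T$. The
range of $\P$ then lies in that of $\Q_\Lambda$, and so $\P\T^\delta=\P\T$. This
is the reduced model of \cite{DES}. It is computed from $O(\delta^{-1/\beta})$ of
the functionals $t_{k\ell}$, its error is $O(\delta)$, and its rank is at most
$N^{\rm svd}\lesssim\delta^{-1/\beta}$.

\section{Examples}\label{sec:3}

\subsection{Sharpness of the conditions on the exponents}

In both examples, $\YY,\ZZ,\UU,\VV$ and their duals are identified with
$\ell^2(\NN)$, and $\U=\diag(\ell^{-\beta})$ and $\V=\diag(k^{-\alpha})$ with
$\beta>1/2$.

\begin{example}
Theorem~\ref{thm:main} fails for $\alpha=\beta$. Take $\XX=\HS(\UU,\VV')$ and
$\D(c)=c$. Then $\T$ is diagonal with entries $(k\ell)^{-\beta}$, so
$N(\T,\delta)=\#\{(k,\ell):k\ell<\delta^{-1/\beta}\}$ grows like
$\delta^{-1/\beta}\log(1/\delta)$ as $\delta\to0$.
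\end{example}

\begin{example}
For $\beta<\alpha\le\beta+1/2$, the bounds of Theorem~\ref{thm:cross} can fail
for every choice of index sets. Put $I_j=\{2^j,\dots,2^{j+1}-1\}$ and define an
infinite matrix $H$ as follows. For $m\in\{2,4,8,\dots\}$ and $m/2\le j<m$, fill
the block $I_j\times I_{2m-j}$ with $2^j$ distinct rows of Sylvester's Hadamard
matrix of order $2^{2m-j}$, normalized to be orthonormal. All other entries are
zero. No two blocks share a row or a column, so $\|H\|=1$. Let $\XX$ be the
scalar field and $\D(c)=cH$.

Fix $m$ and put $n=m4^{m-1}$. The $m/2$ blocks belonging to $m$ contain $2n$
entries in total. In the block with index $j$ we have $k<2^{j+1}$,
$k\ell<4^{m+1}$, and $H_{k\ell}^2=2^{j-2m}$, whence
\[
|t_{k\ell}(1)|^2\ge k^{-1}(k\ell)^{-2\beta}\,2^{j-2m}
\ge4^{-(2\beta+1)(m+1)}=\Big(\frac{m}{16n}\Big)^{2\beta+1}.
\]
A set $\Lambda$ with at most $n$ elements misses at least $n$ of these entries.
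Therefore
\[
\|\T-\Q_\Lambda\T\|\ge(m/16)^{\beta+1/2}\,n^{-\beta},
\]
which is not $O(n^{-\beta})$ as $m\to\infty$. In this range of exponents,
Theorem~\ref{thm:main} thus cannot be obtained by selecting matrix entries.
\end{example}

\subsection{Fluorescence optical tomography}

For the model problem of \cite[Section~3]{DES} on a smooth bounded domain in
dimension $d\in\{2,3\}$, it is shown there that $\D$ is bounded and that the
singular values of both $\U$ and $\V$ are $O(k^{-s})$ with $s=3/(2d-2)$.
Theorem~\ref{thm:main} with $\alpha=s$ then gives
$\sigma_{n,\T}\lesssim n^{-\beta}$ for every $\beta<3/2$ if $d=2$, and for every
$\beta<3/4$ if $d=3$. With the same input, condition \eqref{eq:gap} requires
$\beta<1$ for $d=2$ and cannot be met for $d=3$. By Lemma~\ref{lem:recompress},
the improved rank bound $O(\delta^{-1/\beta})$ also holds for the recompression
of any compact approximation with error $O(\delta)$.

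\section{Summary}

For $\alpha>\beta>1/2$, the rank bound for the operator \eqref{eq:T} follows from
the size of its individual matrix entries and one trace estimate. The additional
gap $1/2$ in \cite{DES} is the price of approximating by a selection of these
entries. When it is available, $\T$ factors through a diagonal operator whose
truncation is the hyperbolic cross. The recompression step needs only the
minimality of the truncated singular value decomposition.

\end{document}
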